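# Resource Pooling with Coded Placement: Vanishing Server Rate from Caches of Constant Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ caches serving a batch of $\rho m$ independent requests, $\rho<1$, for a catalog of $cm$ files. A cache stores $k$ files' worth of data and sends at most one file's worth, to at most $a$ users. A user may combine any number of caches, and a central server broadcasts whatever is missing. For Zipf popularity with parameter $\beta<1$, uncoded policies are known to leave the server a rate linear in $m$ whenever $a$ and $k$ are constant.

We show that, with coding across files, constant $a$ and $k$ suffice to drive this rate to zero for every known popularity profile. For large constant $a$, the optimal rate over all codes is the value of a fractional knapsack problem, up to a factor arbitrarily close to $1$ in $a$, a factor $1\pm e^{-\Omega(a)}$ in $k$, and an additive $o(1)$. For Zipf popularity and $a\to\infty$, the storage needed for a vanishing rate exceeds $c$ by $e^{-\Theta(a)}$ if $\beta=0$, and asymptotically by an explicit multiple of $a^{-1/\beta}$ if $0<\beta<1$. The excess is exactly $\rho/a$ if $1\le\beta\le2$ and $a\ge1/c$. If the ranking of the files is unknown, constant storage suffices if and only if $\beta<1$.

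## I. Introduction

A cluster of caches can hold an entire catalog, have bandwidth to spare, and still depend on its central server. The cause is random demand: in a large batch, some files are requested more often than the caches holding them can handle.

Reddy, Moharir and Karamchandani [1] studied *resource pooling* as a remedy. Several caches cooperate on a request, and each cache may talk to $a$ users. For Zipf parameter $\beta<1$ and $n$ files, they proved that the server rate of uncoded policies can vanish when $ak$ is a large multiple of $\ln n$, and cannot when $ak=O((\ln n)^\alpha)$ with $\alpha<1$. The resources of each cache must therefore grow with the system. They left the value of coded placement open.

Our main message is that this growth is unnecessary once files are coded together. Replication must protect every file against a surge that only a few files will see. Parities across files provide a shared reserve, which can be directed to the surges after the requests arrive. Using the reserve takes many caches, but so few users need it that each cache helps with at most one such access. For large $a$, the storage cost of a file is then governed by its mean demand. We prove that no code does better.

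## II. Related Work

Proportional replication with matching was analyzed in [2]. The knapsack formulation comes from [3], where each user is served by one cache, and was extended to pooling in [1]. In both papers the knapsack bound applies to uncoded policies and is matched in order for $\beta>1$. A bound for coded policies when the catalog does not fit in the caches also appears in [3]. Coded multicast from the server [4], including its combination with adaptive matching [5], is a different mechanism from ours. Our lower bounds allow it, but our policies do not use it.

Coding within each file is used for load balancing in [6] and [7]; the guarantee in [7] uses logarithmically many chunks per file. In related models with continuous demands, [8] and [9] find logarithmic thresholds for the number of service choices in several replication designs, and [8] also treats XOR designs.

Batch codes [10] serve every multiset of requests of a given size through disjoint recovery sets. Codes of rate near one are known for sublinear batch sizes [11], [12]. For unrestricted batches of linear size, the sampling argument of Katz and Trevisan [13] rules out constant rate. We obtain rate near one and linear batch size by bounding a moment of the request multiplicities. Our building block is a lifted code of Guo, Kopparty and Sudan [14]. The use of composition and expansion for batch codes goes back to [10].

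Sections III–V give the model, notation and tools. Section VI states the results, Section VII concludes, and Section VIII contains the proofs.

## III. Setting

There are $m$ caches and $n=cm$ files $W_1,\dots,W_n$, independent and uniform on $b$ bits. One *unit* is $b$ bits, and entropies are measured in units. A policy may choose $b$ as large as it needs, so we ignore rounding to whole bits. We let $m\to\infty$ with $c,\rho,a,k$ fixed. Any limit in $a$ is taken afterwards.

### A. Storage Model

Before requests arrive, Cache $s$ stores $X_s$, an arbitrary function of the files of length at most $k$ units. We write $X=(X_1,\dots,X_m)$.

### B. Request Model

Each of $r=\rho m$ users, $0<\rho<1$, independently requests File $i$ with probability $p_i$. Unless the ranking is said to be unknown, $p_1\ge\dots\ge p_n$ is known at placement. The Zipf profile has $p_i\propto i^{-\beta}$.

### C. Service Model

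Given the batch, each cache sends functions of its contents to at most $a$ users, of total length at most one unit. The server broadcasts a function $Z$ of the files, of length $R$ units. Connections and message lengths depend only on the batch. Every user must recover its file exactly.

As in the service model of [1, Sec. III-C], an individual user may be served by any number of caches. The average number is automatically at most $a/\rho$. Proposition 2(b) shows that this freedom is needed.

### D. Goal

Let $R^*(k,a)$ be the infimum of $\mathbb E[R]$ over all policies. We study this function and the threshold
$$k^*(a)=\inf\{k:\ R^*(k,a)\to0\text{ as }m\to\infty\}.$$

### E. Contributions

*Arbitrary popularity:* Theorem 1 bounds $R^*$ on both sides by a knapsack value when $a$ is a large constant. Corollary 1 shows that $k^*(a)$ is finite even for $a=1$.

*Zipf popularity:* Theorem 2 evaluates $k^*(a)$ for $0\le\beta\le2$, asymptotically in $a$ when $\beta<1$. Proposition 1 shows that coding across files is necessary when $\beta<1$.

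*Unknown popularity:* Theorem 3 gives one placement that serves every batch satisfying a moment bound, with no help from the server. Proposition 2 shows that the ranking cannot be ignored when $\beta\ge1$.

All our policies use the batch code of Theorem 4.

## IV. Notations

| Symbol | Meaning |
|---|---|
| $D_i$ | number of requests for File $i$ |
| $\lambda_i$ | its mean, $rp_i$ |
| $v_i$ | $\mathbb P(D_i\ge1)=1-(1-p_i)^r$ |
| $X_A$, $X_{<s}$ | contents of the caches in $A$, or with index below $s$; likewise for files |
| $x^+$ | $\max\{x,0\}$ |

## V. Preliminaries

For real $a>0$, give File $i$ the weight $w_i=\max\{1,\lambda_i/a\}$ and define
$$F(k,a)=\min\Big\{\sum_i(1-x_i)v_i:\ \sum_ix_iw_i\le mk,\ \ 0\le x_i\le1\Big\}.$$
This is the knapsack of [1, Prop. 1] without rounding of the weights. It has an optimal solution with at most one fractional coordinate. By linear programming duality, and since $v_i\le1\le w_i$,
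$$F(k,a)=\max_{0\le\mu\le1}\Big\{\sum_i\min\{v_i,\mu w_i\}-\mu mk\Big\}.\tag{1}$$

Besides Chernoff–Hoeffding bounds and the Riesz–Thorin theorem, we use two known results.

- *McDiarmid's inequality* [15]. If changing one of $r$ independent inputs changes $\Psi$ by at most $\ell$, then $\mathbb P(\Psi\ge\mathbb E\Psi+t)\le e^{-2t^2/(r\ell^2)}$.
- *Ramanujan graphs* [16]. For $h\ge3$ and every $N$, there is an $h$-regular bipartite multigraph with $N$ vertices per side whose nontrivial singular values are at most $2\sqrt{h-1}$.

## VI. Main Results and Discussion

### A. Arbitrary popularity

**Theorem 1.** *Fix $\rho\in(0,1)$, $\eta\in(0,1/2]$ and $k_0>0$. There are $\kappa>0$ and $a_0$, depending only on these, such that for all $a\ge a_0$, all $k\ge k_0$ and every popularity profile,*
$$F\Big((1+e^{-\kappa a})k,\ \frac a{1-\eta}\Big)\ \le\ R^*(k,a)\ \le\ F\big((1-e^{-\kappa a})k,\ (1-\eta)a\big)+o(1).$$
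*The $o(1)$ term tends to zero as $m\to\infty$, uniformly over profiles.*

The rate is not normalized by $m$, so the additive error is a vanishing fraction of one file. The lower bound covers nonlinear placement and coded delivery. The upper bound uses a linear code, and the server sends only uncoded data.

### B. Zipf popularity

**Theorem 2.** *Let popularity be Zipf with parameter $\beta$.*

*(a) If $\beta=0$, then $k^*(a)-c=e^{-\Theta(a)}$ as $a\to\infty$.*

*(b) If $0<\beta<1$, then as $a\to\infty$,*
$$k^*(a)-c=(1+o(1))\,\frac{c\beta}{1-\beta}\Big(\frac{(1-\beta)\rho}{ca}\Big)^{1/\beta}.$$

*(c) If $1\le\beta\le2$, then $k^*(a)=c+\rho/a$ for every positive integer $a\ge1/c$.*

Holding the catalog once takes $k=c$. Thus, for these profiles, any fixed amount of extra storage gives a vanishing rate with an amount of pooling that does not grow with the system. Part (a) also shows that the exponential slack in $k$ in the upper bound of Theorem 1 cannot be removed.

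Call a placement *separate* if each $X_s$ is a tuple $(X_{s,i})_i$ in which $X_{s,i}$ depends on $W_i$ alone. This includes replication, striping and erasure coding of individual files.

**Proposition 1.** *For Zipf popularity with $\beta<1$ and any constants $a,k$, every policy with a separate placement has $\mathbb E[R]=\Omega(n)$, even with coded delivery.*

For $\beta<1$ and $k>k^*(a)$, coding across files therefore reduces the rate from $\Theta(n)$ to $o(1)$.

### C. Unknown popularity

Call a batch *$(\delta,M)$-regular* if $\sum_iD_i^{1+\delta}\le Mn$. Such a batch may contain polynomially many requests for one file.

**Theorem 3.** *Fix $c,\rho,M$ and $\delta\in(0,1]$. In each case below, for all large $m$, one placement serves every $(\delta,M)$-regular batch of $r$ requests with $R=0$:*

*(a) $a$ is a sufficiently large constant and $k=(1+2a^{-\kappa})c$, where $\kappa=\kappa(\delta)>0$;*

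*(b) $a=1$ and $k$ is a sufficiently large constant.*

**Proposition 2.** *Fix $a,k$ and let popularity be Zipf.*

*(a) If $\beta\ge1$, then for every placement there is a ranking of the files under which every delivery policy has $\mathbb E[R]\ge1/3-o(1)$.*

*(b) If $\beta<1$ and every user is limited to a constant number of caches, then $\mathbb E[R]=\Omega(1)$, even when the ranking is known.*

**Corollary 1.** *Fix $a\ge1$.*

*(a) There is a constant $k=k(c,\rho)$ such that $R^*(k,a)\to0$ for every sequence of known popularity profiles.*

*(b) For Zipf popularity with unknown ranking, some constant $k$ admits a placement with $\mathbb E[R]\to0$ uniformly over rankings if and only if $\beta<1$. In that case $k$ can be taken arbitrarily close to $c$ by making $a$ large.*

### D. The code across caches

A *recovery set* for an information symbol is a set of code symbols whose XOR equals it.

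**Theorem 4.** *For each $\delta\in(0,1]$ there is $C=C(\delta)>0$ with the following property. For all $\epsilon\in(0,1/2]$ and $N$, there is a systematic binary linear code of dimension $N$ and length at most $(1+\epsilon)N$ such that, whenever nonnegative integers $e_1,\dots,e_N$ satisfy*
$$\sum_se_s^{1+\delta}\le\epsilon^CN,\tag{2}$$
*one can choose $e_s$ recovery sets for each symbol $s$, all pairwise disjoint. Their union has size at most $\epsilon^{-C}\sum_se_s^{1+\delta}$.*

We apply the code to each bit position of $N$ equally sized *data caches*, and store the parities on at most $\epsilon N$ further caches.

An *access* is one user's request for certain bit positions of one data cache. To *reroute* it, every cache in a recovery set sends its bits in those positions, and the user XORs them. If $e_s$ accesses at Cache $s$ are rerouted and (2) holds, each cache takes on at most one extra access. That access has the same size as the one it helps to replace.

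## VII. Conclusions and Future Work

When users may pool caches freely, coding across files removes the need for storage or connections per cache to grow with the system. For large $a$, the knapsack of [1], [3] describes the limit of all codes, within the slack of Theorem 1.

Our results are asymptotic, and the constants in our constructions are large. Practical versions remain to be designed. We have also not determined $k^*(a)$ for small $a$ when $\beta<1$, or the best exponent in Theorem 3(a).

## VIII. Proofs

Theorem 4 is proved in Section VIII-G, independently of the other results. Whenever a delivery procedure below fails, the server sends all requested files, at cost at most $r$. A failure probability of $o(1/m)$ thus adds $o(1)$ to $\mathbb E[R]$. Random choices made by a policy can be fixed by averaging.

### A. Proof of Theorem 1

**Lemma 1.** *Let $J$ be an initial segment of the files, let $\mu\in[0,1]$, and put $x_i=I(W_i;X\mid W_{<i})$. Every policy satisfies*
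$$\mathbb E[R]+\mu mk\ge\sum_{i\in J}\mathbb E\min\Big\{1,\frac{\mu D_i}a\Big\}+\sum_{i\notin J}\big(\mu x_i+v_i(1-x_i)\big).$$
*Each term of the last sum is at least $\min\{\mu,v_i\}$.*

*Proof.* Fix a batch. Put $y_i=I(W_i;Z)$, $z=I(X;Z\mid W_J)$ and
$$g_s=H(X_s)-H(X_s\mid Z,W_J,X_{<s})\ge0.$$
If a user of File $i\in J$ is served by the caches in $A$, the chain rule gives
$$1-y_i=I(W_i;X_A\mid Z)\le\sum_{s\in A}g_s.$$
Each cache serves at most $a$ users, and $H(X\mid Z,W_J)=\sum_{i\notin J}x_i-z$. Summing over users,
$$\sum_{i\in J}\frac{D_i}a(1-y_i)\le\sum_sg_s\le mk-\sum_{i\notin J}x_i+z.\tag{3}$$

Let $Q$ be the set of requested files outside $J$. They are determined by $(X,Z)$, so
$$H(Z\mid X,W_J)\ge H(W_Q\mid X,W_J)\ge\sum_{i\in Q}(1-x_i).$$
Independence of the files gives $I(Z;W_J)\ge\sum_{i\in J}y_i$. Hence
$$R\ge H(Z)\ge\sum_{i\in J}y_i+z+\sum_{i\in Q}(1-x_i).\tag{4}$$
Combine (4) with $\mu$ times (3), and discard $(1-\mu)z\ge0$. Since $y_i+(1-y_i)\mu D_i/a\ge\min\{1,\mu D_i/a\}$, taking expectations proves the lemma. ∎

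**Lower bound.** Use the weights $w_i=\max\{1,(1-\eta)\lambda_i/a\}$ and let $J=\{i:w_i>1\}$, so that $|J|\le m$. For $i\in J$,
$$\pi_i:=\mathbb P\big(D_i<(1-\eta)\lambda_i\big)\le e^{-\eta^2aw_i/2}.$$
If $a\ge2/\eta^2$, then $\pi_iw_i\le e^{-\eta^2a/2}$. Therefore
$$\mathbb E\min\{1,\mu D_i/a\}\ge(1-\pi_i)\min\{1,\mu w_i\}\ge\min\{v_i,\mu w_i\}-\mu e^{-\eta^2a/2}.$$
Lemma 1 and (1) give $R^*(k,a)\ge F(k+e^{-\eta^2a/2},a/(1-\eta))$. This suffices because $k\ge k_0$.

**Upper bound.** Put $\zeta=\min\{\eta,1-\rho\}/10$ and $a'=(1-\eta)a$. Let $\epsilon=e^{-\kappa_1a/(3C)}$, where $C=C(1)$ and $\kappa_1=\kappa_1(\zeta)>0$ is specified in Step 3. Throughout, $a$ is large in terms of $\zeta,k_0$, and $m$ is large in terms of $a$.

Use $N=\lfloor m/(1+\epsilon)\rfloor$ data caches, encoded by Theorem 4 with $\delta=1$. Then $N\ge(1-2\epsilon)m$ and $r/N\le\rho+\zeta$.

Let $x$ attain $F((1-2\epsilon)k,a')$, with at most one fractional coordinate. We store $x_i$ units of File $i$. The server sends the rest whenever the file is requested, at expected total cost $F((1-2\epsilon)k,a')$. It remains to deliver the stored parts with probability $1-o(1/m)$.

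Call File $i$ *popular* if $\lambda_i>\zeta^2a$. Let $\Lambda_1$ and $\Lambda_2$ be the sums of $\lambda_i$ over popular and unpopular files.

*Step 1: popular files.* Put
$$\sigma=\frac{\Lambda_1}N+\zeta<1,\qquad g_i=\Big\lceil\frac{\lambda_i}\sigma\Big\rceil,\qquad h_i=\min\Big\{g_i,\Big\lceil\frac{(1+\zeta)a'}\sigma\Big\rceil\Big\}.$$
Since $g_i\le(1+\zeta)\lambda_i/\sigma$, we have $\sum_ig_i\le N$. Use a Reed–Solomon code to turn the stored part of File $i$ into $g_i$ pieces of size $x_i/h_i$, any $h_i$ of which recover it. Put at most one popular piece on each data cache. File $i$ occupies at most $x_i\max\{1,\lambda_i/a'\}$ units, and each piece has size at most $z:=1/(\zeta^2a)$.

Each user of File $i$ independently plans to access $h_i$ of its pieces, chosen uniformly. At any cache, the mean number of these accesses is at most $\sigma h_i\le(1+\zeta)a'+1$. Their mean total size is at most $\sigma$.

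*Step 2: unpopular files.* Cache $s$ has remaining room $k_s\in[k/(1+\zeta),k]$. By the knapsack constraint, the unpopular data fit in $\sum_sk_s$ units. Put $L=\lceil\zeta ak\rceil$, $\ell_s=k_s/L$ and $\ell=\sum_s\ell_s$. Then
$$\frac1{2\zeta a}\le\ell_s\le\frac1{\zeta a},\qquad\frac{\ell_s}\ell\le\frac{1+\zeta}N.$$

Lay the unpopular data along $[0,L\ell)$ in decreasing order of popularity. Deal it out in $L$ rounds, giving Cache $s$ the next interval of length $\ell_s$ in each round. An interval meets at most three files, since at most one file is stored fractionally. A file meets at most one interval of each cache, since $\ell-\ell_s>1$.

Let $f(t)$ be the mean demand of the file at position $t$, or zero if there is none. Since $f$ is nonincreasing,
$$\Phi:=\sum_{j=0}^{L-1}f(j\ell)\le\zeta^2a+\Lambda_2/\ell.$$
Each user of an unpopular file plans to access all its pieces. At Cache $s$, the mean number of these accesses is at most $3\Phi\le7\zeta a$. Their mean total size is at most $\ell_s\Phi\le\Lambda_2/N+2\zeta$.

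*Step 3: overloads.* Let $A_s$ and $B_s$ be the number and total size of all planned accesses at Cache $s$. They are sums over independent users, with terms in $[0,1]$ and $[0,z]$ respectively. Steps 1 and 2 give
$$\mathbb EA_s\le(1-\eta+9\zeta)a\le(1-\zeta)a,\qquad\mathbb EB_s\le\rho+4\zeta\le1-\zeta.$$

Call Cache $s$ *overloaded* if $A_s>a-1$ or $B_s>1-z$. By Chernoff bounds, this has probability at most $e^{-\kappa_1a}$ for some $\kappa_1(\zeta)>0$. Set $e_s=A_s$ for overloaded caches and $e_s=0$ otherwise. By Cauchy–Schwarz,
$$\mathbb Ee_s^2\le O(a^2)e^{-\kappa_1a/2}\le\epsilon^C/2.$$

A user plans at most $3a/\zeta$ accesses. Changing one user therefore changes $\Psi=\sum_s\min\{e_s,m^{1/10}\}^2$ by at most $6am^{1/5}/\zeta$. McDiarmid's inequality gives $\mathbb P(\Psi>\epsilon^CN)\le e^{-\Omega(m^{3/5})}$. Also, $\mathbb P(\max_sA_s>m^{1/10})\le m2^{-m^{1/10}}$. So (2) holds with probability $1-o(1/m)$, uniformly over profiles.

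On this event, reroute all accesses of overloaded caches and serve the others directly. Each cache serves at most $(a-1)+1$ users and sends at most $(1-z)+z$ units. Choosing $\kappa$ with $2\epsilon\le e^{-\kappa a}$ for large $a$ completes the proof. ∎

### B. Proof of Theorem 2

**Lemma 2.** *Fix $\delta\in(0,1)$. For any set $I$ of files, with probability $1-o(1/m)$,*
$$\sum_{i\in I}D_i^{1+\delta}\le2\sum_{i\in I}\lambda_i(1+\lambda_i)^\delta+o(m).$$

*Proof.* With $D_i'\sim\mathrm{Bin}(r-1,p_i)$, Jensen's inequality gives $\mathbb ED_i^{1+\delta}=\lambda_i\mathbb E(1+D_i')^\delta\le\lambda_i(1+\lambda_i)^\delta$. One request changes the $(1+\delta)$-norm of $(D_i)_{i\in I}$ by at most $2$. By McDiarmid's inequality, this norm exceeds its mean by $\sqrt m\ln m$ with probability $o(1/m)$. Finish with Jensen's inequality and $(x+y)^{1+\delta}\le2x^{1+\delta}+2y^{1+\delta}$. ∎

**Lower bounds in (b) and (c).** Apply Lemma 1 with $J=\{i:\lambda_i>a\}$ and $\mu=\min\{a/r,v_n\}$. It gives
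$$\mathbb E[R]\ge\mu\Big(\sum_i\max\{1,\lambda_i/a\}-mk\Big).$$
For $\beta\le2$ we have $\mu=\Omega(1/m)$. Hence
$$k^*(a)\ge c+\Delta(a),\qquad\Delta(a):=\lim_{m\to\infty}\frac1m\sum_i(\lambda_i/a-1)^+.$$

If $\beta\ge1$, then $\sum_i\min\{1,\lambda_i\}=o(m)$, so $\Delta(a)=\rho/a$.

If $0<\beta<1$, then $\lambda_i=(1+o(1))\lambda_0(i/n)^{-\beta}$ uniformly in $i$, where $\lambda_0=(1-\beta)\rho/c$. For $a\ge\lambda_0$,
$$\Delta(a)=c\int_0^1\Big(\frac{\lambda_0}{at^\beta}-1\Big)^+dt=\frac{c\beta}{1-\beta}\Big(\frac{\lambda_0}a\Big)^{1/\beta}.$$

**Upper bounds in (a) and (b).** The value $F$ is zero when all files fit in the knapsack. For fixed $\eta$ and large $a$, Theorem 1 with $k_0=c$ gives
$$k^*(a)\le\frac{c+\Delta((1-\eta)a)}{1-e^{-\kappa a}}.$$
For $\beta=0$, the term $\Delta$ is zero for large $a$. For $0<\beta<1$, let $a\to\infty$ and then $\eta\to0$.

**Upper bound in (c).** Let $k>c+\rho/a$, so that $k>1/a$. Choose $\epsilon\le1/3$ such that $\rho'=(1+4\epsilon)\rho<1$ and $k-\rho'/a>(1+2\epsilon)c$. Call File $i$ *hot* if $\lambda_i\ge\ln^2m$, and *cold* otherwise.

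Split the caches into two classes. The first has $\lfloor\rho'm\rfloor$ caches, each reserving $1/a$ units for hot data. The second has no reservation. Apply Theorem 4, with $\delta=1/4$, separately to the unreserved space of each class. The data caches have room for all $n$ files. Write the cold files consecutively, so that each file meets $O(1)$ caches and each cache meets $O(1)$ files.

The cold files have total mean demand $O(m\ln\ln m/\ln m)$. By Lemma 2, $\sum_{i\text{ cold}}D_i^{5/4}=o(m)$ with probability $1-o(1/m)$. On this event, reroute every cold access. By Theorem 4, this occupies a set $B$ of $o(m)$ caches, each sending at most one unit to one user.

Cut each hot File $i$ into $a$ equal parts, and make $g_i=\lceil(1+3\epsilon)\lambda_i/a\rceil$ copies of each part. There are at most $(1+3\epsilon)r+o(m)$ copies. Place them in the reserved spaces by a uniformly random injection, which is independent of $B$.

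Apply Chernoff bounds to the demands and Hoeffding's bound for sampling without replacement to the injection. With probability $1-e^{-\Omega(\ln^2m)}$, every hot file has $D_i\le(1+\epsilon)\lambda_i$, and each of its parts has at least $(1-\epsilon)g_i$ copies outside $B$. Each such copy can serve $a$ users within one unit. Since $a(1-\epsilon)g_i\ge(1+\epsilon)\lambda_i$, all hot requests are served.

**Lower bound in (a).** Suppose that $\mathbb E[R]\to0$. Lemma 1 with $J=\emptyset$ and $\mu=0$ gives $H(X)=\sum_ix_i=n-o(1)$. Define
$$\tau_s=I(X_s;X_{<s}),\qquad\gamma_{i,s}=I(W_i;X_s\mid X_{<s}).$$
Then $\sum_s\tau_s\le m(k-c)+o(1)$ and $\sum_s\gamma_{i,s}=I(W_i;X)\le1$.

Suppose User $u$ requests File $i=i(u)$ and receives messages $Y_s$ of lengths $\ell_{u,s}$ from the caches $s\in A$. Set $\ell_{u,s}=0$ elsewhere. We have
$$I(W_i;Y_s\mid Y_{<s})\le I(W_i,X_{<s};X_s)=\gamma_{i,s}+\tau_s,$$
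and so
$$1-R\le I(W_i;Y_A)\le\sum_s\min\{\ell_{u,s},\gamma_{i,s}\}+\sum_{s\in A}\tau_s.$$
Summing over users, the shortfalls $G_s=\sum_u(\gamma_{i(u),s}-\ell_{u,s})^+$ satisfy
$$\sum_s\mathbb EG_s\le r\,\mathbb E[R]+a\sum_s\tau_s\le am(k-c)+o(m).\tag{5}$$

We now bound each shortfall from below. Let $I_s$ consist of the $\lceil ac\rceil$ files with the largest $\gamma_{i,s}$. The number of requests for $I_s$ is asymptotically Poisson with mean $\theta=\rho\lceil ac\rceil/c$. Let $E_s$ be the event that it equals $\lceil4\theta/\rho\rceil$, which is at least $a$. The probability $P$ of $E_s$ does not depend on $s$, and its limit is $e^{-O(a)}$.

Let $\Gamma'$ and $\Gamma''$ be the sums of $\gamma_{i(u),s}$ over requests inside and outside $I_s$, with means $\nu_s'$ and $\nu_s''$. Cache $s$ sends at most one unit, to at most $a$ users. On $E_s$, it follows that $\sum_u\min\{\ell_{u,s},\gamma_{i(u),s}\}\le\min\{1,\Gamma'\}$, and hence $G_s\ge\Gamma''+(\Gamma'-1)^+$.

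Conditioning on $E_s$ multiplies the mean of $\Gamma'$ by at least $4/\rho$ and, for large $m$, that of $\Gamma''$ by at least $1/2$. By Jensen's inequality,
$$\mathbb E[G_s\mid E_s]\ge\frac{\nu_s''}2+\Big(\frac{4\nu_s'}\rho-1\Big)^+\ge\frac{\nu_s'+\nu_s''}2-\frac\rho4.$$
Every requested file has $I(W_i;X)\ge1-R$, so $\sum_s(\nu_s'+\nu_s'')\ge r(1-\mathbb E[R])$. Thus $\sum_s\mathbb EG_s\ge Pr(1/4-o(1))$. Comparing with (5) gives $k-c\ge e^{-O(a)}$. ∎

### C. Proof of Proposition 1

Let $\sigma_i=\sum_sH(X_{s,i})$. Since $\sum_i\sigma_i\le mk$, at least $n/2$ files have $\sigma_i\le2k/c$. For a given batch, let $J$ consist of those among them with $D_i\ge t:=4ak/c$.

A user of File $i\in J$ served by $A$ has $H(W_i\mid Z,W_{J^c})\le\sum_{s\in A}H(X_s\mid W_{J^c})$. Summing over these users,
$$t(|J|-R)\le\sum_{i\in J}D_iH(W_i\mid Z,W_{J^c})\le a\sum_{i\in J}\sigma_i\le t|J|/2.$$
So $R\ge|J|/2$. Finally, $\mathbb E|J|=\Omega(n)$ because every $\lambda_i\ge(1-\beta)\rho/c$. ∎

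### D. Proof of Theorem 3

Join $N$ *bins* to $N$ *nodes* by an $h$-regular Ramanujan multigraph. For $y\in\mathbb R_{\ge0}^N$ with mean $\bar y$, let $f_s=h^{-1}\sum_{j\sim s}y_j$, counting edges with multiplicity. The linear map $y\mapsto(f_s-\bar y)_s$ has norm at most $2$ on $\ell^1$ and at most $2/\sqrt h$ on $\ell^2$. By the Riesz–Thorin theorem,
$$\sum_s|f_s-\bar y|^{1+\delta}\le4h^{-\delta}\sum_jy_j^{1+\delta}.\tag{6}$$
Below, implicit constants depend only on $c,\rho,\delta,M$.

**Part (a).** Let $c_1=2+1/c$, and choose $\zeta>0$ with $\rho(1+\zeta)(1+\zeta c_1)\le1-2\zeta$. Put
$$\kappa=\frac\delta{2C},\qquad\epsilon=a^{-\kappa},\qquad N=\Big\lfloor\frac m{1+\epsilon}\Big\rfloor,\qquad h=\lfloor\zeta a/2\rfloor.$$
The nodes are the data caches, encoded by Theorem 4.

Lay the files on a line and cut it into $N$ equal bins. A file meets at most $c_1$ bins, and a bin meets $O(1)$ files. If File $i$ meets Bin $j$ in $\ell_{ij}>0$ units, cut that part into $h$ equal pieces and place one along each edge at $j$. Each cache stores $n/N\le(1+2\epsilon)c$ units.

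Given a regular batch, put $y_j=\sum_{i:\ell_{ij}>0}D_i(\ell_{ij}+\zeta)$. For large $a$, we have $\bar y\le1-2\zeta$ and $\sum_jy_j^{1+\delta}=O(N)$. Let each user plan to access all pieces of its file. If Cache $s$ has $A_s$ planned accesses of total size $B_s$, then $f_s=B_s+\zeta A_s/h$.

If $f_s\le1-\zeta$, serve these accesses directly and set $e_s=0$. This takes at most $a/2$ connections and $1-\zeta$ units.

Otherwise $f_s-\bar y\ge\zeta$. Group the accesses into $e_s$ bundles of at most $\lfloor\zeta h\rfloor$ each, where
$$e_s\le1+2f_s/\zeta^2=O(f_s-\bar y).$$
By (6), $\sum_se_s^{1+\delta}=O(a^{-\delta}N)\le\epsilon^CN$ for large $a$. Reroute each bundle through its own recovery set. Each cache gains at most $\zeta h\le a/2$ accesses, each of size at most $1/h$, so both service limits hold.

**Part (b).** Put $\epsilon=(1-\rho)/4$, $g=\lceil8/(1-\rho)\rceil$ and $N=\lfloor m/((1+\epsilon)g)\rfloor$. Divide the files into $N$ bins of at most $\lceil n/N\rceil$ whole files. Each node stores all adjacent bins, padded to $k=h\lceil n/N\rceil$ units. Encode the nodes by Theorem 4, and copy every code symbol onto $g$ caches.

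Let $y_j$ count the requests for Bin $j$. Then $\bar y\le g-4$ and $\sum_jy_j^{1+\delta}=O(N)$. Splitting each bin's requests evenly over its edges gives Node $s$ the load $f_s$. By integrality of flows, whole requests can be assigned so that Node $s$ receives at most $\lceil f_s\rceil$.

If $f_s\le g-1$, serve these requests from the first $g-1$ copies of the node and set $e_s=0$. Otherwise let $e_s$ be their number, so that $e_s\le f_s+1\le g(f_s-\bar y)$. By (6), condition (2) holds when $h$ is a large constant. Reroute these requests using the last copy of each code symbol. Every cache sends at most one unit to at most one user. ∎

### E. Proof of Proposition 2

We adapt the sampling argument of [13]. Fix integers $L,T$. Call a set $A$ of caches *useful for $i$* if $|A|\le L$ and $H(W_i\mid X_A)\le1/2$. Let $G$ be the set of files with $T$ pairwise disjoint useful sets.

Put each cache in a set $S$ independently with probability $T^{-1/L}$. For $i\in G$, the set $S$ contains a useful set with probability at least $1-(1-1/T)^T\ge1/2$. Therefore
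$$\frac{|G|}4\le\mathbb E\sum_iI(W_i;X_S)\le\mathbb EH(X_S)\le mkT^{-1/L}.$$
Given a constant $L$, choose a constant $T$ so that $|G|\le n/4$.

For $i\notin G$, the union of a maximal disjoint family of useful sets has fewer than $LT$ caches and meets every useful set. If $R\le1/2$, each user served by at most $L$ caches is served by a useful set. Hence, when $R\le1/2$, File $i$ has at most $aLT$ such users.

**Part (a).** Take $L=\lceil4a/\rho\rceil$. At most $am/L\le r/4$ users are served by more than $L$ caches. Thus $R\le1/2$ implies
$$Y:=\sum_{i\in G}D_i+\sum_i\min\{D_i,aLT\}\ge3r/4.$$
Under a uniformly random ranking,
$$\mathbb EY\le r/4+aLT\sum_i\min\{1,\lambda_i\}=r/4+o(r).$$
Markov's inequality gives $\mathbb P(R\le1/2)\le1/3+o(1)$. So $\mathbb E[R]\ge1/3-o(1)$ for some ranking.

**Part (b).** Let $L$ be the limit on caches per user. Since every $\lambda_i\ge(1-\beta)\rho/c$, the number of files outside $G$ with $D_i>aLT$ has mean $\Omega(n)$. This number is at most $n$, so it is positive with probability $\Omega(1)$. When it is positive, $R>1/2$. ∎

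### F. Proof of Corollary 1

For (a), make $\max\{1,\lceil\lambda_i\rceil\}$ copies of File $i$, and pad with dummy files to a catalog of size $n+r$. Each user requests a uniformly random copy of its file. Every copy then has mean demand at most $1$. By Lemma 2, the batch is $(1/2,M)$-regular with probability $1-o(1/m)$, for an absolute constant $M$. Apply Theorem 3(b), whose construction works for arbitrary file contents.

For (b) with $\beta<1$, choose $\delta\in(0,1)$ with $\beta(1+\delta)<1$. Then $\sum_i\lambda_i(1+\lambda_i)^\delta=O(n)$ for every ranking. Apply Lemma 2 and Theorem 3. The case $\beta\ge1$ is Proposition 2(a). ∎

### G. Proof of Theorem 4

We build a layer that spreads the reads of any sparse set of symbols, and then cascade such layers. The first lemma is due to [14]; we include its short proof.

**Lemma 3.** *Fix $d\ge2$. There is $\theta>0$ such that, for all large powers $q$ of two, the binary code of functions $\mathbb F_q^d\to\mathbb F_2$ that sum to zero on every affine line has dimension $K\ge(1-q^{-\theta})q^d$.*

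*Proof.* The constraints have binary coefficients, so we may compute the dimension over $\mathbb F_q$. Restrict a monomial $\prod_lx_l^{\alpha_l}$, with $0\le\alpha_l<q$, to a line with parameter $t$. By Lucas' theorem, it becomes a combination of powers $t^{f_1+\dots+f_d}$, where the binary ones of $f_l$ are among those of $\alpha_l$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$.

Let $B=\lceil\log_2d\rceil+1$, and suppose that all $\alpha_l$ vanish in a common window of $B$ consecutive bits. Multiplication by two modulo $q-1$ rotates the bits. Rotating the window to the top turns any positive sum $\sum_lf_l$ into a number strictly between $0$ and $q/2$. The sum is therefore not a multiple of $q-1$, and the monomial satisfies all constraints.

The monomials are linearly independent functions. The fraction with no such window is at most $(1-2^{-dB})^{\lfloor(\log_2q)/B\rfloor}$, which is at most $q^{-\theta}$ for a suitable $\theta$ and large $q$. ∎

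In this code, the lines through a coordinate give it at least $q^{d-1}$ disjoint recovery sets, none containing the coordinate itself.

**Lemma 4.** *Let $K\ge2^{14}$ divide $N$. There are four partitions of $\{1,\dots,N\}$ into blocks of size $K$ with the following property. For every $S$ with $|S|\le N/K^5$, one can choose for each $s\in S$ one of its four blocks, $B_s$, so that the sets $B_s\setminus\{s\}$ are pairwise disjoint.*

*Proof.* Choose the partitions independently and uniformly, and fix $S$ of size $t\le N/K^5$. Write $B^\circ_\pi(s)$ for the block of $s$ in partition $\pi$, with $s$ removed. Call the pair $(s,\pi)$, for $s\in S$, *spoiled* if $B_\pi^\circ(s)$ meets some $B^\circ_{\pi'}(s')$ with $s'\in S\setminus\{s\}$.

Process the $4t$ pairs in order. If a pair's block has not yet been revealed, draw its other $K-1$ points one at a time. Call a draw a *hit* if the point is in $S$ or was drawn earlier, in any partition. There are at most $4tK$ draws. Given the past, each is a hit with probability at most $4tK/(N-tK)\le8tK/N$.

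Let a hit at a point $z$ in partition $\pi$ mark two pairs. One is the pair being processed. The other is $(z,\pi)$ if $z\in S$, and otherwise is the pair that first drew $z$. Every spoiled pair $(s,\pi)$ is marked:

- If its block was revealed earlier, the draw of $s$ marked it.
- If one of its own draws was a hit, that hit marked it.
- Otherwise, its draws are all new and outside $S$. The point that spoils it is then drawn again later, in another partition, and that hit marks it.

If all $4t$ pairs are spoiled, there are thus at least $2t$ hits. The probability that this happens for some $S$ of size $t$ is at most
$$\binom Nt\binom{4tK}{2t}\Big(\frac{8tK}N\Big)^{2t}\le\Big(\frac{256e^3K^4t}N\Big)^t\le3^{-t}.$$
These bounds sum to less than one. So we can fix partitions for which every nonempty $S$ of the allowed size has an unspoiled pair $(s,\pi)$. Assign that block to $s$, remove $s$ from $S$, and repeat. ∎

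**One layer.** Take a word of length $N'\ge q^d$, and pad it with zeros to a multiple of the dimension $K$ from Lemma 3. The padding is neither stored nor read. For each block of each partition from Lemma 4, append the $q^d-K$ parities of a systematic encoding of that block. For large $q$, this multiplies the length by at most $1+16q^{-\theta}$.

The blocks chosen in Lemma 4 are distinct, so they have separate parities. The layer therefore has the following property.

**(P)** *For every set $U$ of at most $N'/q^{5d}$ input symbols, each member of $U$ can be given $q^{d-1}$ recovery sets. All these sets are pairwise disjoint, and their union has size at most $q^d|U|$.*

**The cascade.** Let $d=\lceil4/\delta\rceil+2$, and define
$$q_j=2^jq_0,\qquad t_0=1,\qquad t_j=\tfrac12q_j^{d-1}t_{j-1}\quad(j\ge1).$$
Here $q_0$ is a power of two, large enough for the layer construction and such that $\prod_{j\ge1}(1+16q_j^{-\theta})\le1+\epsilon$. We can take $q_0\le\epsilon^{-O(1)}$, with constants depending only on $\delta$.

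Since $t_j/t_{j-1}\ge q_j^{d-2}$,
$$q_j^d\le(t_j/t_{j-1})^{1+\delta/2}.\tag{7}$$
Since $t_{j-1}\ge2^{j(j-1)/2}$, there is $G=O(q_0^{5d})$ such that
$$q_j^{5d}\le G\,t_{j-1}^{\delta/2}\qquad\text{for all }j\ge1.\tag{8}$$
Choose $C=C(\delta)$ so that $G^2\le\epsilon^{-C}$.

If $N<G^2$, only the zero vector satisfies (2), and no coding is needed. Otherwise let $J$ be the largest $j$ with $t_{j-1}\le N/G^2$. By (8), $q_j^d\le N$ for $j\le J$. Apply layers with parameters $q_J,q_{J-1},\dots,q_1$, in this order, each to the whole word produced so far. The result is a systematic linear code of length at most $(1+\epsilon)N$.

**Finding the recovery sets.** Let $E=\sum_se_s^{1+\delta}\le N/G^2$, so that every $e_s<t_J$. Put $S_j=\{s:t_{j-1}\le e_s<t_j\}$. We process $j=J,\dots,1$, keeping a collection of pending reads. Before Stage $j$, they lie on a set $H_{j+1}$ of input symbols of Layer $j$, with at most $t_j$ reads per symbol. Initially $H_{J+1}=\emptyset$.

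In Stage $j$, add $e_s$ reads of each $s\in S_j$. Every symbol in $U_j=S_j\cup H_{j+1}$ now has at most $2t_j=q_j^{d-1}t_{j-1}$ reads. Distribute them evenly over its recovery sets from (P), and replace each read by reads of all symbols in its recovery set. The new reads lie on a set $H_j$ with $|H_j|\le q_j^d|U_j|$, and there are at most $t_{j-1}$ per symbol.

We must check that $U_j$ is small enough for (P). By (7) and downward induction,
$$|U_j|\,t_j^{1+\delta/2}\le\sum_{l\ge j}|S_l|\,t_l^{1+\delta/2}.$$
By (8), $t_l^{1+\delta/2}\le q_l^{2d}t_{l-1}^{1+\delta/2}\le Gt_{l-1}^{1+\delta}$. The right side is therefore at most $GE$. Using (8) once more,
$$q_j^{5d}|U_j|\le G^2E\le N,$$
so (P) applies at every stage.

After Stage 1, every symbol has at most $t_0=1$ read. Each replacement preserves the XOR of the reads belonging to an original request. These reads thus form pairwise disjoint recovery sets, one for each request. Their union has size at most $q_1^d|U_1|\le G^2E\le\epsilon^{-C}E$. ∎
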